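# Asymptotically Extremal Refraction Times for Optimal Multiple Stopping under Lévy Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $k$ perpetual calls on an exponential Lévy process, with exercises separated by i.i.d. refraction times. The first call is exercised at a threshold $x_k$, and we ask how low the refraction law can push it. The discount rate may be negative, subject to the usual conditions for a one-sided exercise region. Suppose that the process has a Gaussian part, has bounded variation, or is stable-like of index in $(1,2)$ at small times. We find the infimum of $x_k$ over all refraction laws, to first order as $k\to\infty$. With a Gaussian part, it exceeds the log-strike by an explicit multiple of $|\zeta(1/2)|\sqrt{\log k/k}$. Asymptotically minimizing laws must concentrate at an explicit time of order $\log k/k$. Without the small-time assumption, and for any fixed refraction law, we also determine the distance from $x_k$ to its limit up to constant factors. Under two further mild conditions, this distance decays geometrically with a correction factor $1$, $k^{-1/2}$ or $k^{-3/2}$.

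**Key words:** optimal multiple stopping; random refraction times; negative discount rate; Lévy processes; renewal theory

## 1. Introduction

We study how the refraction law affects the exercise thresholds of a perpetual swing call. Leung, Yamazaki and Zhang [14], motivated by stock loans and sequential investment, consider this problem with a discount rate $\alpha$ of either sign. They prove that the log-price thresholds satisfy $x_1\ge x_2\ge\cdots>\log K$, where $K$ is the strike. They also observe numerically that $x_k$ is not monotone in the mean refraction time. In fact $x_k$ returns to $x_1$ for both very short and very long refraction, and dips in between. This suggests a question: **how deep can the dip be, and which refraction laws reach its bottom?**

We answer it for large $k$. Let $\psi$ be the Laplace exponent of the log-price, and put $\gamma=\alpha-\inf_{\theta\ge1}\psi(\theta)$. Let $C(t)$ be the price of an at-the-money European call with unit strike and maturity $t$. Under Assumptions 2.1 and 3.1 below, $C(t)\sim c_*t^H$ as $t\downarrow0$ for some $H\in[1/2,1]$. Theorem 3.3 then states that
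$$
\inf_\delta x_k(\delta)-\log K\sim-\zeta(1-H)\,C(m_k),\qquad m_k=\frac{H\log k}{\gamma k}.
$$
The infimum is over all positive refraction times $\delta$, with no moment condition. Any asymptotically minimizing sequence satisfies $\delta_k/m_k\to1$ in probability. Within a scale family of finite variance, such as the exponential and Erlang families of [14], the bottom of the dip also lies at mean $m_k$ to first order. The shape of the law changes only the constant in its height.

Two effects are balanced here. Long refraction raises the limit $x_\infty$, while short refraction slows the convergence of $x_k$ to $x_\infty$. Theorem 3.1 identifies the speed of convergence, up to constants, for every refraction law under Assumption 2.1 alone. Theorem 3.2 gives exact asymptotics when $X_\delta$ has no atoms and the infimum defining $\gamma$ is attained inside the domain of $\psi$.

Earlier work mostly concerns the form and ordering of the exercise regions. Carmona and Touzi [5] treat the Black–Scholes model, and Long and Zhang [15] treat general Lévy processes. De Donno et al. [8] study double continuation regions, and Ano [2] studies diffusions on a finite horizon. The closest quantitative result is due to Christensen and Lempa [7], who solve the problem with infinitely many rights and exponential refraction. In contrast, our question requires estimates for finitely many rights that are uniform over all refraction laws.

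Several ingredients come from elsewhere. The representation by the running maximum in Lemma 2.1 follows [14, 15, 18]. The ratio in Lemma 2.2 is a finite-horizon bandit index in the sense of Bradt et al. [4], and Kaspi and Mandelbaum [13] relate infinite-horizon indices to the Wiener–Hopf factorization. Zeta constants are familiar from the discretization of suprema and stopping problems [3, 9, 11]. In particular, Janssen and van Leeuwaarden [12] compute the corresponding constants for Brownian motion under Erlang sampling. These papers refine a sampling scheme of prescribed shape, whereas Proposition 3.2(ii) allows the shape to vary or degenerate arbitrarily.

Section 2 formulates the problem and reduces it to a random walk. Section 3 contains the main results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Problem Formulation and General Properties

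Let $X$ be a Lévy process with $X_0=0$, Gaussian coefficient $\sigma$ and Lévy measure $\Pi$. Write $\psi(\beta)=\log\mathbb E[e^{\beta X_1}]$, $\beta_0=\sup\{\beta:\psi(\beta)<\infty\}$ and $q=\alpha-\psi(1)$. We keep the conditions of [14] on the discount rate, but do not require phase-type jumps.

**Assumption 2.1.** We have $\beta_0>1$, and $-X$ is not a subordinator. Either $q>0$, or $q=0$ and $\psi'(1)<0$.

This assumption is in force throughout. A refraction time $\delta$ is any $(0,\infty)$-valued random variable independent of $X$, and we write $\hat\delta(\lambda)=\mathbb E[e^{-\lambda\delta}]$. We use the recursive form of the multiple stopping problem (see [14, Theorem 2.1]). Set $v^{(0)}=0$ and
$$
\phi^{(k)}(x)=(e^x-K)^++\mathbb E[e^{-\alpha\delta}v^{(k-1)}(x+X_\delta)],\qquad
v^{(k)}(x)=\sup_\tau\mathbb E[e^{-\alpha\tau}\phi^{(k)}(x+X_\tau);\tau<\infty],
$$
where $\tau$ runs over the stopping times of $X$.

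Let $\tilde{\mathbb P}$ have density $e^{X_t-\psi(1)t}$ on $\mathcal F_t$, with the refraction times unchanged. Define
$$
C(t)=\mathbb E[e^{-\alpha t}(e^{X_t}-1)^+]=e^{-qt}\tilde{\mathbb E}[(1-e^{-X_t})^+],\qquad \gamma=\alpha-\inf_{\theta\ge1}\psi(\theta).
$$
The function $C$ is continuous. Assumption 2.1 and Markov's inequality give $0<\gamma<\infty$ and
$$
0<C(t)\le e^{-qt}\tilde{\mathbb P}(X_t>0)\le e^{-\gamma t},\qquad t>0.\tag{2.1}
$$

Let $\mathbf e$ be an independent exponential time of rate $q$, with $\mathbf e=\infty$ if $q=0$. Then $\overline X=\sup_{t<\mathbf e}X_t$ is finite $\tilde{\mathbb P}$-a.s. Put
$$
\mathcal Mf(x)=\tilde{\mathbb E}[f(x+\overline X)],\qquad \mathcal Pf(x)=\tilde{\mathbb E}[e^{-q\delta}f(x+X_\delta)].
$$
Set $x_1=\log K-\log\tilde{\mathbb E}[e^{-\overline X}]$ and $h(x)=1-e^{x_1-x}$, and define
$$
w_0=0,\qquad g_k=h+\mathcal Pw_{k-1},\qquad w_k=g_k^+.\tag{2.2}
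$$
By induction, $g_k$ is continuous and strictly increasing from $-\infty$ to $\sum_{j<k}\hat\delta(q)^j$. It is also non-decreasing in $k$. Hence it has a unique zero $x_k=x_k(\delta)$, which is non-increasing in $k$.

**Lemma 2.1.** *We have $v^{(k)}(x)=e^x\mathcal Mw_k(x)$ and $\{v^{(k)}=\phi^{(k)}\}=[x_k,\infty)$, and first entry into this set is optimal. Moreover,*
$$
1-Ke^{-x_k}\ge\mathcal M(w_k-w_{k-1})(x_k)>0.\tag{2.3}
$$

Let $T_0=0,T_1,T_2,\dots$ be the partial sums of independent copies of $\delta$, and let $S_n=X_{T_n}$. For a stopping time $N$ of the sequence $(T_n,S_n)$, put
$$
I(N)=\tilde{\mathbb E}\sum_{0\le j<N}e^{-qT_j},\qquad J(N)=\tilde{\mathbb E}\sum_{0\le j<N}e^{-qT_j-S_j}.
$$
The recursion (2.2) is the backward induction for this sequence with running reward $h$, horizon $k$, and zero reward on stopping. This gives the following lemma at once.

**Lemma 2.2.** *We have*
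$$
e^xg_k(x)=\max_{1\le N\le k}\big(e^xI(N)-e^{x_1}J(N)\big),\qquad e^{x_k-x_1}=\min_{1\le N\le k}\frac{J(N)}{I(N)}.
$$
*With $x_0=\infty$, the maximum is attained at $N_k(x)=\min\{j\ge1:x+S_j\le x_{k-j}\}$, and the minimum at $N_k(x_k)$.*

Next, let $N_\infty=\inf\{n\ge1:S_n\le0\}$, and set
$$
\mu_n(dy)=\tilde{\mathbb E}[e^{-qT_n};S_n\in dy,\ N_\infty>n],\qquad p_n=\mu_n(\mathbb R),\qquad p=\sum_{n\ge0}p_n.
$$
Let $M=\max\{S_n:T_n<\mathbf e\}$, and let $L$ be the first index at which this maximum is attained. Reversing the first $n$ steps gives $\tilde{\mathbb P}(L=n,M\in dy)=\mu_n(dy)\tilde{\mathbb P}(L=0)$. Since $L$ is finite $\tilde{\mathbb P}$-a.s., we get $p<\infty$ and
$$
\tilde{\mathbb P}(L=n,\ M\in dy)=\mu_n(dy)/p.\tag{2.4}
$$
We use the Spitzer–Baxter identity [10, Chapter XVIII] and its continuous-time version [17, Section 45]. For $0\le z\le1$ and $\beta\ge0$, they read
$$
\tilde{\mathbb E}[z^Le^{-\beta M}]=\exp\sum_{n\ge1}\frac1n\tilde{\mathbb E}\big[e^{-qT_n}(z^ne^{-\beta S_n}-1);S_n>0\big],\qquad
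\tilde{\mathbb E}[e^{-\overline X}]=\exp\Big(-\int_0^\infty\frac{C(t)}t\,dt\Big).\tag{2.5}
$$

**Proposition 2.1.** *Let $x_\infty=\lim_kx_k$ and $D(\delta)=x_\infty-\log K$. Then*
$$
D(\delta)=\log\frac{\tilde{\mathbb E}[e^{-M}]}{\tilde{\mathbb E}[e^{-\overline X}]}=\int_0^\infty\frac{C(t)}t\,dt-\sum_{n\ge1}\frac{\mathbb E[C(T_n)]}n.\tag{2.6}
$$

For exponential refraction of rate $\lambda$, this equals $\int_0^\infty e^{-\lambda t}C(t)\,dt/t$. Thus $x_\infty$ is then the single stopping threshold at discount rate $\alpha+\lambda$, in agreement with [7].

**Remark 2.1.** The dip is always present. For $k\ge2$ we have $g_k(x_1)\ge\mathbb E[C(\delta)]>0$ and $w_{k-1}\le\sum_{j<k-1}\mathcal P^jh^+$. Therefore
$$
0<e^{x_1-x_k}-1=\mathcal Pw_{k-1}(x_k)\le\sum_{j=1}^{k-1}\mathbb E[C(T_j)].
$$
For $\delta=m\xi$ with $\xi$ fixed, the right side tends to zero both as $m\downarrow0$ and as $m\uparrow\infty$.

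## 3. Analytical Results

### 3.1 Convergence for a Fixed Refraction Law

Put $\rho=\hat\delta(\gamma)<1$. The convergence of the thresholds is governed by the tail of $L$, whose law is given by (2.5).

**Theorem 3.1.** *For every refraction time and every $k\ge1$,*
$$
\mathbb E[C(\delta)]\;\tilde{\mathbb P}(L\ge k-1)\le e^{x_k-x_\infty}-1\le\frac{\tilde{\mathbb P}(L\ge k)}{\tilde{\mathbb P}(L<k)}\le\frac{\rho^k}{1-\rho^k}.
$$
*In particular, for fixed $\delta$, the ratio $(x_k-x_\infty)/\tilde{\mathbb P}(L\ge k)$ stays between two positive constants.*

**Theorem 3.2.** *Suppose that $X_\delta$ has no atoms, and that $\inf_{\theta\ge1}\psi(\theta)$ is attained at some $\theta_*<\beta_0$. Then there is $A_*\in(0,\infty)$ such that*
$$
x_k-x_\infty\sim A_*\rho^kk^{-\nu},\qquad
\nu=\begin{cases}0,&\psi'(1)>0,\\ 1/2,&\psi'(1)=0,\\ 3/2,&\psi'(1)<0.\end{cases}
$$
*In the first two cases, $x_k-x_\infty\sim\tilde{\mathbb P}(L\ge k)$.*

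### 3.2 The Lowest Threshold

The lower bound in Theorem 3.1 deteriorates for short refraction times. To optimize over $\delta$, we need a bound whose constant does not depend on $\delta$.

**Proposition 3.1.** *For each $\eta>0$ there is $A_\eta>0$ such that, for all $k\ge1$ and all refraction times,*
$$
x_k(\delta)-\log K\ge A_\eta\,\hat\delta(\gamma+\eta)^k.
$$

The remaining results involve the behavior of $X$ at small times.

**Assumption 3.1.** One of the following holds.

(a) For some $H\in[1/2,1)$ and $\omega\in\mathbb C$ with $\Re\omega>0$, we have $-\psi(iu)/u^{1/H}\to\omega$ as $u\to+\infty$.

(b) $X$ has bounded variation. In this case we set $H=1$.

Every process with $\sigma>0$ satisfies (a), with $H=1/2$ and $\omega=\sigma^2/2$. Lemma A.1 shows that in both cases $C(t)\sim c_*t^H$ as $t\downarrow0$, with $c_*\in(0,\infty)$. In case (a), $c_*=\Gamma(1-H)\Re(\omega^H)/\pi$.

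We call a positive random variable $\xi$ a *shape* if $\mathbb E[\xi]=1$ and $\mathbb E[\xi^2]<\infty$. Define
$$
\kappa_H(\xi)=\frac H{\Gamma(1-H)}\int_0^\infty\log\Big(\frac u{1-\mathbb E[e^{-u\xi}]}\Big)\frac{du}{u^{1+H}}\quad(H<1),\qquad\kappa_1(\xi)=\tfrac12\mathbb E[\xi^2].\tag{3.1}
$$

**Proposition 3.2.** *Let Assumption 3.1 hold.*

*(i) For every shape $\xi$, we have $D(m\xi)\sim\kappa_H(\xi)C(m)$ as $m\downarrow0$. Moreover, $\kappa_H(1)=-\zeta(1-H)$.*

*(ii) Let $\delta_n$ be any refraction times with $D(\delta_n)\to0$, and put $b_n=\mathbb E[1-e^{-\delta_n}]$. Then $b_n\to0$ and*
$$
\liminf_{n\to\infty}\frac{D(\delta_n)}{C(b_n)}\ge-\zeta(1-H).
$$
*If the ratio converges to $-\zeta(1-H)$, then $\delta_n/b_n\to1$ in probability.*

Combining Theorem 3.1 with these two propositions yields the main result.

**Theorem 3.3.** *Let Assumptions 2.1 and 3.1 hold, and put $m_k=H\log k/(\gamma k)$. The following statements hold as $k\to\infty$.*

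*(i) With the infimum taken over all refraction times,*
$$
\inf_\delta x_k(\delta)-\log K\sim-\zeta(1-H)\,C(m_k).
$$
*Suitable constant refraction times attain this asymptotic value. Any sequence $\delta_k$ that attains it satisfies $\delta_k/m_k\to1$ in probability.*

*(ii) For every shape $\xi$,*
$$
\inf_{m>0}x_k(m\xi)-\log K\sim\kappa_H(\xi)\,C(m_k).
$$
*Any sequence of means that attains this asymptotic value is equivalent to $m_k$.*

*(iii) For every shape $\xi$ and fixed $y$,*
$$
x_k(ym_k\xi)-\log K=\begin{cases}k^{-Hy+o(1)},&0<y<1,\\ (1+o(1))\,y^H\kappa_H(\xi)C(m_k),&y>1.\end{cases}
$$

In particular, whenever $\sigma>0$,
$$
\inf_\delta x_k(\delta)-\log K\sim\frac{|\zeta(1/2)|\,\sigma}{2\sqrt{\pi\gamma}}\sqrt{\frac{\log k}k}.
$$
The drift, the jumps and the discount rate enter this formula only through $\gamma$. For processes of bounded variation, the corresponding value is $c_*\log k/(2\gamma k)$.

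## 4. Examples

The numerical study in [14] uses $\alpha=-0.02$ and $\psi(\beta)=0.36\beta+0.02\beta^2-\beta/(1+\beta)$. Here $\sigma=0.2$, $\psi'(1)=0.15$ and $\gamma=0.1$. By Theorem 3.2, exponential refraction with mean $m$ gives $x_k-x_\infty\sim A_*(1+0.1m)^{-k}$. By Theorem 3.3, the bottom of the dip lies asymptotically at mean $5\log k/k$. Its height follows from (3.1):

| Shape | $\kappa_H$ | $\lim_k\sqrt{k/\log k}\,(\inf_mx_k-\log K)$ |
|---|---|---|
| Exponential | $\Gamma(H)$ | $0.316$ |
| Erlang with two phases | $\Gamma(H)(2^{1-H}-4^{-H})$ | $0.289$ |
| Constant | $-\zeta(1-H)$ | $0.261$ |

No choice of refraction laws improves on the last row. These are limits in $k$, and we make no claim about their accuracy for small $k$.

As a second example, take the Black–Scholes stock loan without dividends [19]. Then $\psi(\beta)=\frac12\sigma^2\beta(\beta-1)+\alpha\beta$ and $q=0$, so Assumption 2.1 reads $\alpha<-\sigma^2/2$. We obtain $\gamma=(\alpha+\sigma^2/2)^2/(2\sigma^2)$ and $\nu=3/2$.

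## 5. Conclusions

Under Assumptions 2.1 and 3.1, we have found the asymptotic location and height of the dip in the exercise thresholds. Only asymptotically constant refraction times reach its lowest level. Theorem 3.3 does not cover the remaining processes of unbounded variation, such as the normal inverse Gaussian process, although Theorem 3.1 and Proposition 3.1 still apply to them. We also leave open whether $m\mapsto x_k(m\xi)$ has a single local minimum for fixed $k$.

## A. Appendix

The letter $A$ denotes a finite positive constant that may change from line to line.

### A.1 Proof of Lemma 2.1

Under $\tilde{\mathbb P}$, the support of $\overline X$ is unbounded, because $-X$ is not a subordinator. It also contains $0$. This is clear if $q>0$. If $q=0$ and $\overline X\ge\epsilon>0$ a.s., the strong Markov property would give $\overline X=\infty$.

Put $V_k(x)=e^{-x}v^{(k)}(x)$. The change of measure gives
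$$
V_k(x)=\sup_\tau\tilde{\mathbb E}[e^{-q\tau}f_k(x+X_\tau);\tau<\infty],\qquad f_k(x)=(1-Ke^{-x})^++\mathcal PV_{k-1}(x).
$$
Each $w_k$ is bounded, continuous, non-negative and non-decreasing. On $\{t<\mathbf e\}$ we have $\overline X\ge X_t+\overline X'$, where $\overline X'$ is an independent copy of $\overline X$. Hence $e^{-qt}\mathcal Mw_k(x+X_t)$ is a right-continuous supermartingale.

Assume inductively that $V_{k-1}=\mathcal Mw_{k-1}$. Since $\mathcal Mh(x)=1-Ke^{-x}$ and $\mathcal M$ commutes with $\mathcal P$, we have $f_k=\max(\mathcal Mg_k,\mathcal PV_{k-1})$. Now $\mathcal Mw_k\ge\mathcal Mg_k$, with equality exactly on $[x_k,\infty)$. Also, $w_k(\infty)>w_{k-1}(\infty)$ implies
$$
\mathcal Mw_k>V_{k-1}\ge\mathcal PV_{k-1}.
$$
So $\mathcal Mw_k\ge f_k$, with equality exactly on $[x_k,\infty)$. Optional stopping gives $\mathcal Mw_k\ge V_k$.

Let $\tau$ be the first entry time of $x+X$ into $[x_k,\infty)$. On $\{\tau\ge\mathbf e\}$ we have $w_k(x+\overline X)=0$, and on $\{\tau<\mathbf e\}$ we have $\overline X=X_\tau+\overline X'$. Thus $\mathcal Mw_k(x)=\tilde{\mathbb E}[e^{-q\tau}f_k(x+X_\tau);\tau<\infty]$, which completes the induction. Finally,
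$$
(1-Ke^{-x_k})^+=V_k(x_k)-\mathcal PV_{k-1}(x_k)\ge V_k(x_k)-V_{k-1}(x_k)>0.\qquad\square
$$

### A.2 Proof of Proposition 2.1

By (2.3), $x_\infty\ge\log K$. For $x_\infty\le x\le x_k$ we have $N_k(x)\le N_\infty$. For fixed $j$, $x_{k-j}\to x_\infty$, and $S_j>0$ whenever $1\le j<N_\infty$. Hence both $N_k(x_k)$ and $N_k(x_\infty)$ converge pointwise to $N_\infty$. Dominated convergence and (2.4) give
$$
I(N_k(x_k))\to p,\qquad I(N_k(x_\infty))\to p,\qquad J(N_k(x_k))\to J(N_\infty)=p\,\tilde{\mathbb E}[e^{-M}].\tag{A.1}
$$
By Lemma 2.2, $e^{x_\infty-x_1}=\tilde{\mathbb E}[e^{-M}]$. Now apply (2.5). $\square$

### A.3 Proof of Theorem 3.1

Taking $N=N_\infty\wedge k$ in Lemma 2.2 gives
$$
e^{x_k-x_1}\le\frac{J(N_\infty)}{\sum_{j<k}p_j}=\frac{e^{x_\infty-x_1}}{\tilde{\mathbb P}(L<k)}.
$$
By (2.1) and (2.5), $L$ is compound Poisson, and its Lévy measure has mass at most $\rho^n/n$ at $n$. The masses $\rho^n/n$ correspond to the geometric law with tail $\rho^k$. Hence $\tilde{\mathbb P}(L\ge k)\le\rho^k$, and the upper bounds follow.

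For the lower bound, put $\varepsilon_k=e^{x_k-x_\infty}-1$. By Lemma 2.2, the function $G_k(s)=sg_k(\log s)$ is convex, with subgradient $I(N_k(\log s))$ at $s$. The subgradient inequalities at $e^{x_\infty}$ and $e^{x_k}$ give
$$
I(N_k(x_\infty))\,\varepsilon_k\le-g_k(x_\infty)\le p\,\varepsilon_k.\tag{A.2}
$$
Let $w_\infty=\lim w_k$ and $g_\infty=\lim g_k=h+\mathcal Pw_\infty$. These are finite, since for any $\theta\ge1$ with $\psi(\theta)<\alpha$,
$$
w_\infty(x)\le\sum_{j\ge0}\mathcal P^jh^+(x)\le\frac{e^{(\theta-1)(x-x_1)}}{1-\hat\delta(\alpha-\psi(\theta))}.\tag{A.3}
$$
They are continuous because $\lim G_k$ is convex. By (A.2), $g_\infty(x_\infty)=0$. With $d_k=w_\infty-w_k$, we therefore have
$$
-g_k(x_\infty)=\mathcal Pd_{k-1}(x_\infty).\tag{A.4}
$$

Let $W_k(s)=sw_k(\log s)$ and $n>k\ge0$. For $k\ge1$ we have $N_k(x)\le N_n(x)\wedge k$, while $W_0=0$. So for almost every $s>e^{x_n}$,
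$$
W_n'(s)-W_k'(s)\ge\sum_{j\ge k}\tilde{\mathbb E}[e^{-qT_j};\,j<N_n(\log s)].
$$
Both $W_n$ and $W_k$ vanish at $e^{x_n}$, and $\liminf_nN_n(x)\ge N_\infty$ for $x>x_\infty$. Integrating in $s$ and applying Fatou's lemma as $n\to\infty$, we obtain
$$
d_k(x_\infty+y)\ge(1-e^{-y})^+\sum_{j\ge k}p_j.
$$
Together with (A.2) and (A.4), this gives $p\varepsilon_k\ge\mathbb E[C(\delta)]\sum_{j\ge k-1}p_j$. $\square$

### A.4 Proof of Theorem 3.2

Under $\mathbb P^*$, let $S$ have step law $\rho^{-1}\mathbb E[e^{-\alpha\delta+\theta_*X_\delta};X_\delta\in dy]$. This law has no atoms. Its moment generating function $\hat\delta(\alpha-\psi(\theta_*+\beta))/\rho$ is finite near $\beta=0$. Its mean is positive if $\psi'(1)>0$ and zero otherwise. We have $\theta_*>1$ exactly when $\psi'(1)<0$, and
$$
\mu_n(dy)=\rho^ne^{-(\theta_*-1)y}\,\mathbb P^*(S_n\in dy,\ N_\infty>n).
$$

We use two facts about a centered non-lattice random walk with finite variance.

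- The sequence $n^{1/2}\mathbb P^*(N_\infty>n)$ has a finite positive limit [10, Section XII.7].
- For each $\lambda>0$, so does $n^{3/2}\mathbb E^*[e^{-\lambda S_n};N_\infty>n]$ [1, Proposition 2.1].

By the continuity theorem for Laplace transforms, $n^{3/2}\mathbb E^*[f(S_n);N_\infty>n]$ then converges for every continuous, exponentially decaying $f$ on $[0,\infty)$. If the mean is positive, then $\mathbb P^*(N_\infty=\infty)>0$, and $\mathbb P^*(S_n\le R)$ decays exponentially.

Put $\pi_n=\rho^nn^{-\nu}$. In all three cases, $p_n/\pi_n$ has a finite positive limit, and for each $R>0$,
$$
\mu_n((0,R])=O(\rho^nn^{-3/2}).\tag{A.5}
$$
By Theorem 3.1, $\varepsilon_k/\pi_k$ is bounded away from $0$ and $\infty$. It remains to prove that it converges, and to identify its limit when $\nu\le1/2$.

We have $d_k=0$ on $(-\infty,x_\infty]$, and $d_k=\mathcal Pd_{k-1}-g_k^-$ on $(x_\infty,\infty)$. Write $W(y)=w_\infty(x_\infty+y)$ and $r_j(y)=g_j^-(x_\infty+y)$ for $y\ge0$. Iterating in (A.4), and using (A.1) and (A.2), we obtain
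$$
p\,\varepsilon_k\sim-g_k(x_\infty)=\mu_k(W)-\sum_{j=1}^{k-1}\mu_{k-j}(r_j).\tag{A.6}
$$
The function $r_j$ is continuous, and (A.2) gives $0\le r_j\le A\pi_j\mathbf 1_{[0,x_j-x_\infty)}$.

For $i=k-j<k/2$,
$$
\mu_i(r_{k-i})/\pi_k\le A\rho^{-i}\mu_i((0,x_{k-i}-x_\infty)).
$$
This is at most $Ai^{-3/2}$ by (A.5), and it tends to zero for fixed $i$. Hence the terms with $j>k/2$ contribute $o(\pi_k)$ to (A.6). For $j\le k/2$, (A.5) gives
$$
\mu_{k-j}(r_j)/\pi_k\le Aj^{-\nu}k^{\nu-3/2}.\tag{A.7}
$$

Suppose $\nu\le1/2$. Then the sum of (A.7) over $j\le k/2$ is $O(k^{-1/2})$. In this case $\gamma=q>0$, so $W$ increases to $1/(1-\rho)$. By (A.5),
$$
\mu_k(W)\sim\frac{p_k}{1-\rho}\sim\sum_{j\ge k}p_j.
$$
Hence $\varepsilon_k\sim\tilde{\mathbb P}(L\ge k)$.

Suppose $\nu=3/2$. Then the left side of (A.7) converges for each $j$, and the bound is summable. Also $\mu_k(W)/\pi_k$ converges, by (A.3) with $\theta\in(1,\theta_*)$. So $\varepsilon_k/\pi_k$ converges. $\square$

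### A.5 Proof of Proposition 3.1

By Chernoff's theorem [6],
$$
\frac1n\log\tilde{\mathbb P}(X_n\ge0)\to\inf_{\beta\ge0}\log\tilde{\mathbb E}[e^{\beta X_1}]=q-\gamma.
$$
We can thus choose an integer $n$, and then $R>0$, such that
$$
e^{-qn}\tilde{\mathbb P}\Big(X_n\ge0,\ \inf_{s\le n}X_s\ge-R\Big)\ge e^{-(\gamma+\eta)n}.
$$
Concatenating $\lceil t/n\rceil$ such blocks gives
$$
e^{-qt}\tilde{\mathbb P}\Big(\inf_{s\le t}X_s\ge-R\Big)\ge e^{-(\gamma+\eta)(t+n)},\qquad t\ge0.
$$

The functions $\Delta_k=w_k-w_{k-1}$ are non-negative, with $\Delta_1=h^+$. For $k\ge2$ they satisfy $\Delta_k=\mathcal P\Delta_{k-1}$ on $[x_1,\infty)$. So for $x\ge x_1+1+R$,
$$
\Delta_k(x)\ge(1-e^{-1})\,\tilde{\mathbb E}\Big[e^{-qT_{k-1}};\inf_{s\le T_{k-1}}X_s\ge-R\Big]\ge(1-e^{-1})e^{-(\gamma+\eta)n}\,\hat\delta(\gamma+\eta)^k.
$$
By (2.3), $x_k-\log K\ge\mathcal M\Delta_k(x_k)$ and $x_k>\log K$. The claim follows with
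$$
A_\eta=(1-e^{-1})e^{-(\gamma+\eta)n}\,\tilde{\mathbb P}(\overline X\ge x_1+1+R-\log K).
$$
This constant is positive and depends on neither $k$ nor $\delta$. $\square$

### A.6 Proof of Proposition 3.2

We first prove two lemmas. Write $c(t)=C(t)/t$.

**Lemma A.1.** *Under Assumption 3.1, $c$ is locally absolutely continuous on $(0,\infty)$, and $c'$ decays exponentially at infinity. As $t\downarrow0$, $C(t)\sim c_*t^H$ with $c_*\in(0,\infty)$. In case (a), $-c'(t)\sim(1-H)c_*t^{H-2}$. In case (b), $\int_0^1|c'|<\infty$.*

*Proof.* Fix $\theta\in(1,\beta_0)$ with $\gamma_0=\alpha-\psi(\theta)>0$.

*Case (a).* Put $z=\theta+iu$ and $\Psi(u)=\alpha-\psi(z)$. The identity $(e^y-1)^+=\frac1{2\pi}\int_{\mathbb R}\frac{e^{zy}}{z(z-1)}du$ gives
$$
C(t)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{-t\Psi(u)}}{z(z-1)}\,du.
$$
By the Lévy–Khintchine formula, $\psi(\theta+iu)-\psi(iu)=O(1+|u|)$. Hence $\Psi(u)\sim\omega u^{1/H}$ as $u\to+\infty$. Since also $\Re\Psi\ge\gamma_0$, both $\Re\Psi(u)$ and $|\Psi(u)|$ are comparable to $1+|u|^{1/H}$. We may therefore differentiate under the integral, and $C'$ decays exponentially.

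In the integral for $t^{1-H}C'(t)$, substitute $u=t^{-H}v$. The integrand is then bounded by the integrable function $A|v|^{1/H-2}\exp(-|v|^{1/H}/A)$. By dominated convergence,
$$
t^{1-H}C'(t)\to\frac1\pi\Re\int_0^\infty\omega v^{1/H-2}e^{-\omega v^{1/H}}dv=\frac H\pi\Gamma(1-H)\Re(\omega^H)=Hc_*.
$$
The claims follow from $C(0)=0$ and $-c'=C/t^2-C'/t$.

*Case (b).* Put $f(x)=(1-e^{-x})^+$, so that $|f(x+y)-f(x)|\le|y|e^{(\theta-1)(x+y^+)}$. Under the Esscher transforms with parameters $1$ and $\theta$, the total variation of $X$ on $[0,1]$ has finite mean. Hence $\tilde{\mathbb E}[|X_s|e^{(\theta-1)X_s^+}]\le As$ for $s\le1$. By independence of increments, $C$ is Lipschitz with $|C'(t)|\le Ae^{-\gamma_0t}$.

Now write $f(x)=x^++f_1(x)$. The function $\tilde{\mathbb E}[X_t^+]/t$ is bounded and locally Lipschitz on $(0,\infty)$. It is non-increasing by Jensen's inequality, because $\tilde{\mathbb E}[X_s/s\mid X_t]=X_t/t$ for $s<t$. So its derivative is integrable.

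The derivative $f_1'$ is bounded and Lipschitz. Hence so is $\mathcal Lf_1$, where $\mathcal L$ is the generator of $X$ under $\tilde{\mathbb P}$. It follows that $\tilde{\mathbb E}[f_1(X_t)]/t=\int_0^1\tilde{\mathbb E}[\mathcal Lf_1(X_{ut})]\,du$ is Lipschitz in $t$. Thus $\int_0^1|c'|<\infty$, and $c_*=c(0+)$ exists.

If $X$ has positive jumps, then $c_*\ge\int(e^z-1)^+\Pi(dz)>0$. Otherwise its drift $d$ is positive and $X_t/t\to d$ a.s. as $t\downarrow0$, so $c_*\ge d$ by Fatou's lemma. $\square$

We next express $D$ in terms of the renewal process $(T_n)$. Let $U=\sum_{n\ge0}\mathbb P(T_n\in\cdot)$, $\bar F(u)=\mathbb P(\delta>u)$ and
$$
B(\lambda)=\int_0^\infty e^{-\lambda u}\bar F(u)\,du=\frac{1-\hat\delta(\lambda)}\lambda.
$$
The mean age $a(t)=\mathbb E[t-\max\{T_n:T_n\le t\}]$ satisfies
$$
a(t)=\int_{[0,t]}(t-s)\bar F(t-s)\,U(ds),\qquad\lambda\int_0^\infty e^{-\lambda t}a(t)\,dt=-(\log B)'(\lambda).\tag{A.8}
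$$
Exchangeability gives $\mathbb E[C(T_n)]/n=\mathbb E[(T_n-T_{n-1})c(T_n)]$. Since $a(t)\le t$ and $\int_0^\infty t|c'(t)|\,dt<\infty$, (2.6) and Fubini's theorem yield
$$
D(\delta)=\mathbb E\sum_{n\ge1}\int_{T_{n-1}}^{T_n}\big(c(t)-c(T_n)\big)dt=\int_0^\infty a(t)\,(-c'(t))\,dt.\tag{A.9}
$$

When $\mathbb E[\delta^2]<\infty$, Lorden's inequality [16] gives $U([0,s])\le s/\mathbb E[\delta]+\mathbb E[\delta^2]/(\mathbb E[\delta])^2$. Any interval of length $s$ has $U$-measure at most $U([0,s])$. So (A.8) implies
$$
a(t)\le\int s\,U([0,s])\,\mathbb P(\delta\in ds)\le\frac{2\,\mathbb E[\delta^2]}{\mathbb E[\delta]}.\tag{A.10}
$$

The weight $-c'$ in (A.9) may change sign. The next lemma controls this for arbitrary sequences of laws. A subscript $n$ refers to $\delta_n$, so that $b_n=B_n(1)$.

**Lemma A.2.** *Suppose that $D(\delta_n)\to0$.*

*(i) We have $b_n\to0$, and $B_n(\lambda)/b_n\to1$ for every $\lambda>0$.*

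*(ii) Suppose that $\int_0^\infty(1+t)^2|r(t)|\,dt<\infty$, and that $R(u)=\int_u^\infty r(t)\,dt>0$ for all $u\ge0$. Then*
$$
\int_0^\infty a_n(t)r(t)\,dt\sim\frac1{b_n}\int_0^\infty uR(u)\bar F_n(u)\,du.
$$

*Proof.* (i) Fix $0<s<u<t$, and let $Z=\sup\{X_v:v<\mathbf e,\ v\notin(s,t)\}$. We claim that $\tilde{\mathbb P}(Z<\overline X)>0$. It suffices to show that the two independent events
$$
\Big\{X_u>\sup_{v\le s}X_v\Big\},\qquad\Big\{\mathbf e>u,\ \sup_{t\le v<\mathbf e}(X_v-X_u)<0\Big\}
$$
have positive probability, where $\sup\emptyset=-\infty$.

For the first event, this is clear if $X_{u-s}$ is unbounded above. Otherwise $X_v=dv-Y_v$, where $d>0$ and $Y$ is a driftless subordinator [17, Section 24]. The event then contains $\{Y_u<d(u-s)\}$, which has positive probability. For the second event, use $\{u<\mathbf e<t\}$ if $q>0$. If $q=0$, use $\tilde{\mathbb E}[X_{t-u}]<0$ and the fact that $0$ is in the support of $\overline X$.

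If no renewal epoch falls in $(s,t)$, then $M\le Z$. So (2.6) gives
$$
\big(e^{D(\delta_n)}-1\big)\tilde{\mathbb E}[e^{-\overline X}]\ge\mathbb P\big(\text{no epoch in }(s,t)\big)\,\tilde{\mathbb E}[e^{-Z}-e^{-\overline X}].
$$
The probability on the right must tend to zero for every $s<t$. Hence $a_n(t)\to0$ for each $t$. As $a_n(t)\ge t\bar F_n(t)$, we get $b_n\to0$. By (A.8) and dominated convergence, $(\log B_n)'\to0$ locally uniformly on $(0,\infty)$. This proves (i).

(ii) Put $\ell_n=\mathbb E[(\delta_n\wedge1)^2]/b_n$ and $\bar a_n(t)=b_n^{-1}\int_0^tu\bar F_n(u)\,du$. Truncating $\delta_n$ at $1+t$ does not change $a_n(t)$. So (A.10) and $b_n\le\mathbb E[\delta_n\wedge1]$ give
$$
0\le a_n(t),\ \bar a_n(t)\le2(1+t)^2\ell_n.\tag{A.11}
$$
By (i), the Laplace transform of $b_nU_n$ tends to $1/\lambda$. Hence $b_nU_n$ converges vaguely to Lebesgue measure on $[0,\infty)$. For continuous $f$ with compact support in $[0,\infty)$,
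$$
\int_0^\infty(a_n-\bar a_n)f=\frac1{b_n}\int_0^\infty u\bar F_n(u)\Big[b_n\int f(u+v)\,U_n(dv)-\int_u^\infty f\Big]du.
$$
The bracket vanishes for $u$ beyond the support of $f$. It tends to zero uniformly in $u$, because the translates of $f$ are equicontinuous. So the left side is $o(\ell_n)$.

By (A.11) and density in $L^1((1+t)^2dt)$, the same holds with $r$ in place of $f$. It remains to note that
$$
\int_0^\infty\bar a_nr=\frac1{b_n}\int_0^\infty uR(u)\bar F_n(u)\,du\ge\frac{\ell_n}2\min_{[0,1]}R.\qquad\square
$$

We now prove the proposition. For $H<1$ and $\lambda\ge0$, define
$$
r_\lambda(t)=\frac1{\Gamma(1-H)}\int_\lambda^\infty e^{-vt}v^{1-H}dv.
$$
Then $r_\lambda(t)\le r_0(t)=(1-H)t^{H-2}$ and $\int_u^\infty r_\lambda\le u^{H-1}e^{-\lambda u}$. By (A.8) and Tonelli's theorem,
$$
\int_0^\infty a(t)r_\lambda(t)\,dt=\frac H{\Gamma(1-H)}\int_\lambda^\infty\log\frac{B(\lambda)}{B(v)}\,\frac{dv}{v^{1+H}}.\tag{A.12}
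$$

**Part (i).** Let $a_\xi$ be the mean age for $\xi$. By (A.10), $a_\xi(t)\le t\wedge A$. By (A.9),
$$
D(m\xi)=m\int_0^\infty a_\xi(t/m)\,(-c'(t))\,dt.
$$

In case (a), $|c'(t)|\le At^{H-2}$ for all $t>0$. Rescaling, dominated convergence and (A.12) give
$$
\frac{D(m\xi)}{c_*m^H}\to\int_0^\infty a_\xi r_0=\kappa_H(\xi).
$$
For $\xi=1$, $a_\xi(t)$ is the fractional part $\{t\}$. The classical formula $\zeta(s)=-s\int_0^\infty\{t\}t^{-s-1}dt$, valid for $0<s<1$, gives $\kappa_H(1)=-\zeta(1-H)$.

In case (b), the bounded function $a_\xi$ has Cesàro limit $\mathbb E[\xi^2]/2$, by the renewal–reward theorem. Approximating $c'$ in $L^1$ by step functions gives $D(m\xi)/m\to c_*\mathbb E[\xi^2]/2$. Finally, $\kappa_1(1)=1/2=-\zeta(0)$.

**Part (ii).** Take any subsequence along which $D(\delta_n)/C(b_n)$ has a finite limit $\Lambda$. The variables $Y_n=(1-e^{-\delta_n})/b_n$ have mean one. Along a further subsequence they converge in law to some $\xi\ge0$ with $\mathbb E[\xi]\le1$. Since $b_n\to0$, the variables $\xi_n=\delta_n/b_n$ have the same limit. It suffices to prove that $\Lambda\ge\kappa_H(1)$, with equality only if $\xi=1$ a.s.

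*Case (a).* Fix $\eta\in(0,1)$. By Lemma A.1, there is $t_1>0$ such that $-c'\ge(1-\eta)c_*r_0$ on $(0,t_1]$. The function $C$ is positive and continuous, and
$$
C(s+t)\ge C(s)e^{-qt}\tilde{\mathbb P}(X_t\ge0)\ge C(s)C(t).
$$
So it decays at most exponentially. We can therefore choose $\lambda>0$ such that $c(u)>c_*u^{H-1}e^{-\lambda u}$ for all $u\ge t_1$.

The function $r=-c'-(1-\eta)c_*r_\lambda$ is non-negative on $(0,t_1]$, and Lemma A.2(ii) applies to $r\mathbf 1_{[t_1,\infty)}$. Hence $\int_0^\infty a_nr>0$ for large $n$. Using (A.9), and (A.12) with $v=u/b_n$, we get
$$
\frac{D(\delta_n)}{c_*b_n^H}\ge\frac{(1-\eta)H}{\Gamma(1-H)}\int_{\lambda b_n}^\infty\log\Big(\frac{B_n(\lambda)}{b_n}\cdot\frac u{1-\mathbb E[e^{-u\xi_n}]}\Big)\frac{du}{u^{1+H}}.
$$
The integrand is non-negative, since $B_n$ is decreasing. Apply Fatou's lemma and Lemma A.2(i), and then let $\eta\downarrow0$. This gives $\Lambda\ge\kappa_H(\xi)$, where $\kappa_H(\xi)$ is still defined by (3.1).

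By Jensen's inequality, $\mathbb E[e^{-u\xi}]\ge e^{-u}$ for every $u>0$, strictly so unless $\xi=1$ a.s. Thus $\kappa_H(\xi)\ge\kappa_H(1)$, with equality only if $\xi=1$ a.s.

*Case (b).* Lemma A.2(ii) with $r=-c'$ gives
$$
\frac{D(\delta_n)}{b_n}\sim\mathbb E\Big[\frac1{b_n^2}\int_0^{b_n\xi_n}C(u)\,du\Big].
$$
By Fatou's lemma, $\Lambda\ge\mathbb E[\xi^2]/2$. Since $C(u)\ge u/A$ on $[0,1]$, the same relation shows that $\mathbb E[Y_n^2]\le\mathbb E[(\delta_n\wedge1)^2]/b_n^2$ is bounded. So the $Y_n$ are uniformly integrable, and $\mathbb E[\xi]=1$. Hence $\Lambda\ge1/2$, with equality only if $\xi=1$ a.s. $\square$

### A.7 Proof of Theorem 3.3

We start with (iii). For $\delta=ym_k\xi$ and fixed $\lambda>0$,
$$
\hat\delta(\lambda)^k=\exp\big(-(1+o(1))\lambda ykm_k\big)=k^{-Hy\lambda/\gamma+o(1)}.
$$
Theorem 3.1 and Proposition 3.2(i) give
$$
0\le x_k-x_\infty\le k^{-Hy+o(1)},\qquad D(\delta)\sim y^H\kappa_H(\xi)C(m_k)=k^{-H+o(1)}.
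$$
This proves (iii) for $y>1$, as well as the upper bound for $y<1$. The matching lower bound follows from Proposition 3.1 on letting $\eta\downarrow0$.

Letting $y\downarrow1$ gives the upper bound in (ii). Taking $\xi=1$ gives the upper bound in (i), with constant refraction times.

For the lower bounds, let $\delta_k$ be any sequence with $x_k(\delta_k)-\log K=O(C(m_k))$. Then
$$
0\le D(\delta_k)\le x_k(\delta_k)-\log K\to0,
$$
so Lemma A.2(i) gives $-\log\hat\delta_k(\gamma+\eta)\sim(\gamma+\eta)b_k$. On the other hand, Proposition 3.1 gives
$$
-k\log\hat\delta_k(\gamma+\eta)\ge(H-o(1))\log k.
$$
As $\eta>0$ is arbitrary, $\liminf b_k/m_k\ge1$. Moreover,
$$
\frac{x_k(\delta_k)-\log K}{C(m_k)}\ge(1+o(1))\,\frac{D(\delta_k)}{C(b_k)}\Big(\frac{b_k}{m_k}\Big)^H.\tag{A.13}
$$

By Proposition 3.2(ii), the lower limit of the right side is at least $-\zeta(1-H)$. If the left side converges to this value, then $b_k/m_k\to1$ and $D(\delta_k)/C(b_k)\to-\zeta(1-H)$. The same proposition then gives $\delta_k/m_k\to1$ in probability. This proves (i).

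Finally, suppose that $\delta_k=t_k\xi$ for a fixed shape $\xi$. Then $b_k\to0$ forces $t_k\to0$ and $b_k\sim t_k$. Hence $D(\delta_k)/C(b_k)\to\kappa_H(\xi)$, and (A.13) proves (ii). $\square$

## References

[1] V. I. Afanasyev, C. Böinghoff, G. Kersting and V. A. Vatutin. Limit theorems for weakly subcritical branching processes in random environment. *J. Theoret. Probab.* 25, 2012.

[2] K. Ano. Multiple stopping problems for one-dimensional Itô diffusions. arXiv:2612.43134.

[3] S. Asmussen, P. Glynn and J. Pitman. Discretization error in simulation of one-dimensional reflecting Brownian motion. *Ann. Appl. Probab.* 5, 1995.

[4] R. N. Bradt, S. M. Johnson and S. Karlin. On sequential designs for maximizing the sum of $n$ observations. *Ann. Math. Statist.* 27, 1956.

[5] R. Carmona and N. Touzi. Optimal multiple stopping and valuation of swing options. *Math. Finance* 18, 2008.

[6] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23, 1952.

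[7] S. Christensen and J. Lempa. Resolvent-techniques for multiple exercise problems. *Appl. Math. Optim.* 71, 2015.

[8] M. De Donno, Z. Palmowski and J. Tumilewicz. Double continuation regions for American and Swing options with negative discount rate in Lévy models. arXiv:1801.00266.

[9] P. Dupuis and H. Wang. On the convergence from discrete to continuous time in an optimal stopping problem. *Ann. Appl. Probab.* 15, 2005.

[10] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[11] J. Ivanovs. Zooming in on a Lévy process at its supremum. *Ann. Appl. Probab.* 28, 2018.

[12] A. J. E. M. Janssen and J. S. H. van Leeuwaarden. Asymptotics of the maximum of Brownian motion under Erlangian sampling. arXiv:1303.3773.

[13] H. Kaspi and A. Mandelbaum. Lévy bandits: multi-armed bandits driven by Lévy processes. *Ann. Appl. Probab.* 5, 1995.

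[14] T. Leung, K. Yamazaki and H. Zhang. Optimal multiple stopping with negative discount rate and random refraction times under Lévy models. arXiv:1505.07313.

[15] M. Long and H. Zhang. On the optimality of threshold type strategies in single and recursive optimal stopping under Lévy models. arXiv:1707.07797.

[16] G. Lorden. On excess over the boundary. *Ann. Math. Statist.* 41, 1970.

[17] K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

[18] B. A. Surya. An approach for solving perpetual optimal stopping problems driven by Lévy processes. *Stochastics* 79, 2007.

[19] J. Xia and X. Y. Zhou. Stock loans. *Math. Finance* 17, 2007.
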